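\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Classification of Integrality Gaps in Multicalibration Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a family of possibly overlapping groups and an outcome set
$Y\subseteq[0,1]$. For $T$ forecasts, let $C$ be the least total change
that makes them exactly multicalibrated, and let $L$ be its fractional
relaxation. For one group and binary outcomes, the largest gap $C-L$ is
known to be $\Theta(T^{1/3})$. We determine its order for every finite
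group family and every finite $Y$. Let $r$ be the smaller of $|Y|$ and the
length of the longest minimal linear dependency among membership vectors.
The gap is $\Theta(T^{1/3})$ if $r=2$. If $Y$ lies in an arithmetic
progression, it is
\[
 \Theta(\sqrt{T\ln T})\quad(r=3),\qquad
 \Theta\bigl(T^{1-1/(r-1)}\bigr)\quad(r\geq4).
\]
In all remaining cases it is $\Theta(T)$. For binary outcomes, the
relaxation breaks down at $(2+o(1))\ln T/\ln\ln T$ groups. For one group
and real outcomes, the gap is $\Theta(\sqrt T)$. As a consequence, we
characterize when distance to multicalibration on a uniform population can
be audited from a sample whose size does not depend on the population.
\end{abstract}

\section{Introduction}

When does a convex measure of multicalibration error certify a repair that
can actually be carried out? A repair gives each observation one new
forecast, and every value it uses must equal the mean outcome of its
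recipients within every group. The least total change $C$ is the
ground-truth distance to multicalibration. Allowing observations to be
split gives a linear relaxation $L\leq C$. We write $\Delta_T$ for the
largest value of $C-L$ at length $T$.

For one group and binary outcomes, \citet{qz} proved
$\Delta_T=O(\sqrt T)$, and \citet{wy} found the true order
$\Theta(T^{1/3})$. Overlap introduces a new difficulty. With one group,
any set of observations can be calibrated by moving it to its mean. With
two crossing groups, the two means must agree exactly. \citet{derhake}
showed that the ground-truth distance can then be discontinuous in the
data and impossible to audit, and they asked when it can be measured.

We determine the order of $\Delta_T$ for all finite group families and all
finite outcome sets (Theorem~\ref{thm:main}). Binary outcomes give
$T^{1/3}$ however the groups overlap. Laminar families also give
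$T^{1/3}$, for every finite outcome set. Beyond these two cases the
exponent changes. Win/draw/loss outcomes with two crossing groups give
$\sqrt{T\ln T}$. Five-point ratings, grouped by the values of two binary
attributes, give $T^{2/3}$. The outcomes $\{0,1/\sqrt2,1\}$ with two
crossing groups give a linear gap. All of these lower bounds use inputs
with $L=O(1)$, so multiplying $L$ by a constant does not help.

Three further results accompany the classification.
Theorem~\ref{thm:groups} gives the dependence on the number of groups for
binary outcomes. Theorem~\ref{thm:real} shows that the square-root bound
of Qiao and Zheng is the correct one for real outcomes.
Theorem~\ref{thm:audit} answers the auditing question of
\citet{derhake} for uniform populations, in terms of the groups and the
permitted conditional means: auditing is possible exactly when
$\Delta_T=o(T)$.

One mechanism gives both sides of the classification. After a change of
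weights, a fractional repair decomposes into minimal linear dependencies
among the membership vectors. A dependency that involves $r$ outcomes can
be realized with whole observations at a fraction of denominator $b$ only
in packets of size about $b^{r-1}$. The gap is therefore governed by the
$(r-1)$st moment of the smallest denominator in a short interval. Typical
intervals dominate the first moment. Intervals next to the simplest
fractions dominate the third and higher moments. In the second moment all
scales contribute equally, which produces the logarithm.

\subsection{Related Work}

Distance to calibration was introduced by \citet{bghn}, and
multicalibration by \citet{hkrr}. For binary outcomes, $C$ is the strong
distance to multicalibration of \citet[Section~5.3]{dwork}. If an outcome
in $[0,1]$ is read as a conditional label probability, then $C/T$ is the
distance $\mathrm{dMC}$ of \citet{derhake} under the uniform marginal.
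Their discontinuity example is the closest precursor of our linear lower
bound.

The work closest to ours is \citet{wy}, whose length-dependent order is
the one-group binary case of Theorem~\ref{thm:main}. We take from them the
use of denominators as an obstruction, and the idea of rounding in packets
while carrying remainders to the right. Their last step adjusts the label
counts of a class and moves it to its new mean, which is not available
under overlap. We instead keep every remainder exactly balanced while it
travels.

Decomposition into minimal dependencies is a standard tool in integer
programming \citep{cgst}. The order of the first moment of smallest
denominators is due to \citet{km}, and \citet{marklof} studies their
distribution and moments. We include proofs of the estimates we need.
Section~\ref{sec:real} adapts the binning argument of \citet{qz} and the
four-point example of \citet{bghn}. The collision argument in
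Section~\ref{sec:audit} follows \citet{qiao} and \citet{gstt}, who used
it for ordinary calibration.

\section{Model and Main Results}\label{sec:model}

A family of $k$ groups is described by the nonempty set
$A\subseteq\{0,1\}^k\setminus\{0\}$ of membership \emph{patterns} that can
occur. Let $Y\subseteq[0,1]$ have at least two elements. An input consists
of $T$ unit-weight samples $(g_t,y_t,p_t)\in A\times Y\times[0,1]$. The
\emph{type} of sample $t$ is $(g_t,y_t)$, and its forecast is $p_t$.

\begin{definition}[Repairs]
A fractional repair assigns to each sample a finitely supported
probability distribution $D_t$ on $[0,1]$, such that every destination $v$
is \emph{balanced}:
\[
 \sum_t D_t(v)\,(y_t-v)\,g_t=0\in\mathbb R^k.
\]
Its cost is $\sum_t\sum_vD_t(v)|p_t-v|$. It is deterministic if every
$D_t$ is a point mass. In that case the samples sharing a destination form
a \emph{class}. Let $L$ and $C$ be the infimal costs of fractional and
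deterministic repairs, and put $\Delta_T(A,Y)=\sup(C-L)$ over inputs of
length $T$.
\end{definition}

To \emph{settle} mass is to send it to its own outcome. Settled mass
contributes nothing to a balance equation, so $0\leq L\leq C\leq T$.

A \emph{circuit} is a minimal linearly dependent list $w_1,\ldots,w_\ell$
of patterns. The list $(g,g)$ counts as a circuit. Every circuit has a
relation
\begin{equation}\label{eq:circuit}
 \sum_i\sigma_i\lambda_iw_i=0,\qquad
 \sigma_i\in\{\pm1\},\quad\lambda_i\in\mathbb Z_{>0},\quad
 \gcd(\lambda_1,\ldots,\lambda_\ell)=1,
\end{equation}
unique up to a global sign. Both signs occur, because patterns are nonzero
and nonnegative. Let $\ell(A)$ be the greatest length of a circuit and
$\Lambda(A)$ the greatest value of $\sum_i\lambda_i$. Thus $\ell(A)=2$
exactly when $A$ is linearly independent, as it is for a laminar family.
Put
\[
 r=\min\{|Y|,\ell(A)\}.
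\]
Call $Y$ \emph{arithmetic} if it lies in a finite arithmetic progression.
Equivalently, $Y$ is finite and all ratios of its nonzero differences are
rational.

\begin{theorem}[Classification]\label{thm:main}
For fixed $A$ and $Y$, as $T\to\infty$,
\[
 \Delta_T(A,Y)=
 \begin{cases}
 \Theta(T^{1/3}),&r=2,\ Y\text{ finite},\\
 \Theta(\sqrt{T\ln T}),&r=3,\ Y\text{ arithmetic},\\
 \Theta(T^{1-1/(r-1)}),&r\geq4,\ Y\text{ arithmetic},\\
 \Theta(T),&r\geq3,\ Y\text{ not arithmetic}.
 \end{cases}
\]
Each lower bound is attained by inputs with $L\leq3\ell(A)$.
\end{theorem}

Let $\Delta_{T,k}$ be the largest binary gap over families of $k$ groups.

\begin{theorem}[Number of groups]\label{thm:groups}
There is an absolute constant $K$ such that every $A$ and $T$ satisfy
\[
 \Delta_T(A,\{0,1\})\leq K\bigl(|A|\Lambda(A)\bigr)^{2/3}(kT)^{1/3}.
\]
For each $\eta>0$, all sufficiently large $k$, and all $T\geq Kk$,
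\[
 K^{-1}\min\{T,\,k^{(1/3-\eta)k}T^{1/3}\}
 \leq\Delta_{T,k}\leq k^{(1/3+\eta)k}T^{1/3}.
\]
\end{theorem}

Since $\Delta_{T,k}$ is nondecreasing in $k$, it follows that the gap is
$o(T)$ for $k\leq(2-\eta)\ln T/\ln\ln T$ and $\Theta(T)$ for
$k\geq(2+\eta)\ln T/\ln\ln T$.

\begin{theorem}[Real outcomes]\label{thm:real}
If $A$ is linearly independent, then $\Delta_T(A,[0,1])=\Theta(\sqrt T)$.
\end{theorem}

An \emph{auditor} knows all patterns and forecasts. It observes
independent draws $(t,x)$, where $t$ is uniform and
$x\sim\operatorname{Bernoulli}(y_t)$. Call $(A,Y)$ \emph{auditable} if for
every $\eps>0$ there are $\delta>0$ and $m$ such that, for all large $T$,
some auditor uses $m$ draws to distinguish $C\leq\delta T$ from
$C\geq\eps T$ with error probability at most $1/3$.

\begin{theorem}[Auditability]\label{thm:audit}
Suppose $0,1\in Y$. Then $(A,Y)$ is auditable if and only if $A$ is
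linearly independent or $Y$ is a finite set of rational numbers.
\end{theorem}

Both halves of Theorem~\ref{thm:main} use the following notation. For an
integer $N$ and $1\leq i<N$, \emph{cell} $i$ is $[i/N,(i+1)/N)$. Let
$b_i\leq N$ be the least denominator of a fraction in that cell. Put
\[
 M_2(N)=N^{3/2},\qquad M_3(N)=N^2\ln N,\qquad
 M_r(N)=N^{r-1}\quad(r\geq4).
\]
If $M_r(N)=\Theta(T)$, then $T/N$ has the order listed for $r$ in the
first three cases of the theorem.

For an interval $J=(z_-,z_+)$, the \emph{coordinate} of a real number $v$
is $(v-z_-)/|J|$. Suppose a finite set $Z$ is disjoint from $J$ and has
rational coordinates $\nu_z/d$, with $\nu_z\in\mathbb Z$ and $d$ a positive
integer. If $v\in J$ has coordinate $a/b$ in lowest terms, then
\begin{equation}\label{eq:ez}
 |z-v|=\frac{|J|}{db}\,e_z,\qquad
 e_z:=|\nu_zb-ad|\in\mathbb Z_{>0}\qquad(z\in Z).
\end{equation}

\section{An Arithmetic Lower Bound}\label{sec:lower}

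Fix a circuit as in \eqref{eq:circuit}. Give $w_i$ an outcome $z_i\in Y$,
so that each outcome with $\sigma_i=+1$ exceeds each outcome with
$\sigma_i=-1$. Let $Z$ be the set of these outcomes, and let $J=(z_-,z_+)$
be the gap of $Z$ separating the two sides. All inputs in this section use
only the $\ell$ types $(w_i,z_i)$.

The relation is unique up to scaling. Hence masses $n_i\geq0$ are balanced
at $v$ exactly when, for some real $\theta$,
\begin{equation}\label{eq:rigid}
 n_i(z_i-v)=\theta\sigma_i\lambda_i\qquad(1\leq i\leq\ell).
\end{equation}
If $\theta=0$, all the mass is settled. The ordering of the outcomes
excludes $\theta<0$. If $\theta>0$, then $v\in J$ and every $n_i$ is
positive. We call such a class \emph{mixed}.

\begin{lemma}[Size of a mixed class]\label{lem:size}
If a mixed class exists, then its destination and all elements of $Z$ have
rational coordinates. Moreover, there is $\beta>0$, depending only on the
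chosen types, such that a mixed class with reduced coordinate
$a/b\in[1/4,3/4]$ has at least $\beta b^{|Z|-1}$ members.
\end{lemma}

\begin{proof}
By \eqref{eq:rigid}, every ratio $(z_i-v)/(z_j-v)$ is rational. The pair
$z_-,z_+$ shows that the coordinate of $v$ is rational. Pairing each $z_i$
with $z_+$ then shows the same for $z_i$.

Put $P=\prod_i\lambda_i$. By \eqref{eq:ez} and \eqref{eq:rigid}, the
positive integer $W=(P/\lambda_i)\,n_ie_{z_i}$ does not depend on $i$. It
is therefore a common multiple of the $e_z$. For $z\neq z'$, a common
divisor of $e_z$ and $e_{z'}$ divides both $(\nu_z-\nu_{z'})b$ and
$(\nu_z-\nu_{z'})da$. Since $\gcd(a,b)=1$, it divides $d(\nu_z-\nu_{z'})$.
Comparing exponents of each prime gives
\[
 W\geq\operatorname{lcm}_z e_z
 \geq\frac{\prod_ze_z}{\prod_{z<z'}\gcd(e_z,e_{z'})}
 \geq\frac{\prod_ze_z}{G},\qquad
 G:=\prod_{z<z'}d\,|\nu_z-\nu_{z'}|.
\]
The coordinates of $Z$ lie outside $(0,1)$, so every $e_z\geq b/4$. Thus
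$n_1\geq W/(Pe_{z_1})\geq(b/4)^{|Z|-1}/(PG)$.
\end{proof}

\begin{lemma}[Inputs with bounded fractional cost]\label{lem:input}
Let $T\geq\ell$, and place masses $m_j\geq0$ of total $T-\ell$ at finitely
many points $v_j\in J$. There is an input of length $T$ with $L\leq3\ell$,
all of whose forecasts are among the $v_j$, and with at most $m_j+2\ell$
samples at $v_j$.
\end{lemma}

\begin{proof}
Divide $m_j$ among the types in proportion to $\lambda_i/|z_i-v_j|$. This
is balanced by \eqref{eq:rigid}. Let $\mu_i$ be the resulting measure of
type $i$. Place samples of that type so that $\lceil\mu_i([0,v])\rceil$ of
them have forecast at most $v$, for every $v$. This uses between $T-\ell$
and $T$ samples in all, with at most $m_j+\ell$ at $v_j$. Add the at most
$\ell$ missing samples at one of the $v_j$.

For each type, carry the cumulative surplus to the right. It always lies
in $[0,1)$, so this recovers $\mu_i$ at cost at most one. Settle the final
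surplus at cost at most one. Finally settle the added samples, at cost at
most $\ell$ in total.
\end{proof}

\begin{lemma}[Cells with large denominators]\label{lem:large}
For $N\geq20$ there is a set $I_N$ of cells contained in $[1/4,3/4]$, each
with $b_i\geq\sqrt N/2$, such that for every $r\geq2$
\[
 \sum_{i\in I_N}b_i^{r-1}\geq c_rM_r(N),
\]
where $c_r>0$ depends only on $r$.
\end{lemma}

\begin{proof}
Reduced fractions $a/b\in[2/5,3/5]$ with $b\leq\sqrt N$ are at least $1/N$
apart, so they occupy distinct cells. For each of them, put the next cell
to the right into $I_N$. A fraction $a'/b'$ in that cell satisfies
$1/(bb')\leq a'/b'-a/b<2/N$. Hence $b'>N/(2b)$.

The number of reduced fractions in $[2/5,3/5]$ with denominator at most
$H$ is asymptotic to $3H^2/(5\pi^2)$. Since $1/2$ is one of them, the
number is at least $cH^2$ for all $H\geq2$, with an absolute $c>0$.
Therefore
\[
 |\{i\in I_N:b_i>Q\}|\geq\frac{cN^2}{4Q^2}
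 \qquad(\sqrt N/2\leq Q\leq N/4).
\]
For $r=2$ take $Q=\sqrt N/2$, and for $r\geq4$ take $Q=N/4$. For $r=3$,
integrate against $2Q\,dQ$ to obtain $(c/2)N^2\ln(\sqrt N/2)$.
\end{proof}

\begin{proposition}[Lower bound for all classes]\label{prop:lower}
Suppose every mixed class with reduced coordinate $a/b\in[1/4,3/4]$ has at
least $\beta b^{r-1}$ members. If
\[
 N\geq20,\qquad \beta(\sqrt N/2)^{r-1}\geq8\ell,\qquad
 \ell\leq T\leq\beta c_rM_r(N)/4,
\]
then some input of length $T$ has $L\leq3\ell$ and $C\geq|J|T/(4N)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:large}, there are masses $m_i\leq\beta b_i^{r-1}/4$,
$i\in I_N$, of total $T-\ell$. Apply Lemma~\ref{lem:input} at the points
whose coordinates are the midpoints of these cells. Midpoint $i$ receives
at most $m_i+2\ell\leq\beta b_i^{r-1}/2$ samples.

Consider a class of any deterministic repair. If its coordinate lies in no
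cell of $I_N$, every member moves by at least $|J|/(2N)$. If it lies in
cell $i\in I_N$, the class is mixed and has at least $\beta b_i^{r-1}$
members. At least half of them come from other midpoints, and each of
those moves by at least $|J|/(2N)$. Sum over the classes.
\end{proof}

In the first three cases of Theorem~\ref{thm:main}, choose a longest
circuit. Write $r=r_++r_-$, where $r_\pm\geq1$ is at most the number of
indices of that sign. Choose $r$ outcomes. Use all of the top $r_+$ on the
positive side and all of the others on the negative side. Then $|Z|=r$,
and Lemma~\ref{lem:size} supplies $\beta$. Let $N\geq20$ be least with
$T\leq\beta c_rM_r(N)/4$. Then $M_r(N)=\Theta(T)$, and
Proposition~\ref{prop:lower} applies for all large $T$. This proves the
three lower bounds.

\subsection{Outcomes That Are Not Arithmetic}

Let $r\geq3$ and take a circuit of length at least three. After a global
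sign change, at least two indices are positive. Given $z<z'<z''$ in $Y$,
use $z$ on the negative side and both $z'$ and $z''$ on the positive side.
We choose the triple so that no mixed class has at most $T$ members.

If $Y$ is finite and not arithmetic, some triple has
$(z''-z)/(z'-z)$ irrational, and Lemma~\ref{lem:size} excludes mixed
classes. If $Y$ is infinite, then after possibly reflecting $[0,1]$ we can
fix $z<z'$ with infinitely many elements of $Y$ above $z'$. By
\eqref{eq:rigid}, the counts of a mixed class determine its destination
from $z$ and $z'$, and then determine $z''$. Counts bounded by $T$ allow
only finitely many values of $z''$, so choose another one.

In both cases every deterministic repair settles all samples. Apply
Lemma~\ref{lem:input} at the midpoint of $J=(z,z')$. We obtain
$L\leq3\ell$ and $C\geq(z'-z)T/2$, where $z'-z$ does not depend on $T$.
Since $C\leq T$, the fourth case of Theorem~\ref{thm:main} follows.

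\section{A Matching Upper Bound}\label{sec:upper}

Assume that $Y$ is finite, and that $r=2$ or $Y$ is arithmetic. Fix a
fractional repair. We move its mass further until every destination
receives an integer amount of each type. By the triangle inequality, it
suffices to bound the cost of these further moves.

\subsection{Decomposition into Circuits}

At a destination $v$, leave the settled mass alone. If the mass of another
type $\tau=(g_\tau,y_\tau)$ is $n_\tau$, put $u_\tau=n_\tau|y_\tau-v|$.
The balance equation becomes
\begin{equation}\label{eq:cone}
 u\geq0,\qquad\sum_\tau\sgn(y_\tau-v)\,u_\tau g_\tau=0.
\end{equation}
This is a pointed polyhedral cone, so $u$ is a nonnegative combination of
its extreme rays. The patterns on the support of an extreme ray form a
circuit. We represent the ray by its primitive integer vector $\lambda$
and call $\lambda$ a \emph{generator}.

A generator uses a set $Z$ of at most $r$ outcomes, and $v$ lies in a gap
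$J=(z_-,z_+)$ between consecutive elements of $Z$. Call $(Z,J)$ its
\emph{signature}. There are finitely many signatures and generators. We
process each signature separately.

Fix a signature, and let $\mathcal K$ be the cone spanned by all its
generators. For $u\in\mathcal K$ and $v\in J$, the \emph{piece} $(u,v)$
consists of mass $u_\tau/|y_\tau-v|$ of each type $\tau$, placed at $v$.
Every piece is balanced, because the signs in \eqref{eq:cone} are constant
on $J$. Define its \emph{size} by
\[
 S(u,v)=\|u\|_1\,\omega(v),\qquad
 \omega(v)=\frac1{v-z_-}+\frac1{z_+-v}.
\]
The mass of a piece is at most its size. Conversely, the size is at most
$\gamma$ times the mass, provided every generator puts at least a
$1/\gamma$ share of its weight on each of the outcomes $z_-$ and $z_+$.
We may always take $\gamma=\Lambda(A)$. For binary outcomes we may take
$\gamma=k+1$: summing the coordinates of \eqref{eq:circuit} shows that the
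weights of the two sides differ by a factor of at most $k$.

\begin{lemma}[Balanced transport]\label{lem:shift}
Let $v\leq v'\leq z_+$. At cost at most $2(v'-v)S(u,v)$, the piece $(u,v)$
can be turned into settled mass and a piece at $v'$ of no greater size.
If $v'=z_+$, only settled mass remains.
\end{lemma}

\begin{proof}
Settling everything costs $\|u\|_1\leq(z_+-v)S(u,v)$, which handles
$v'=z_+$. Otherwise put $\delta=v'-v$, $\alpha=(z_+-v')/(z_+-v)$, and
$u'=\alpha u$. The piece $(u',v')$ needs the fraction
\[
 \rho_\tau=\alpha\,\frac{|y_\tau-v|}{|y_\tau-v'|}
\]
of the available mass of type $\tau$. If $y_\tau\geq z_+$, the second
factor lies in $[1,1/\alpha]$. If $y_\tau\leq z_-$, it lies in
$[1-\delta/(v-z_-),1]$. Since $\alpha=1-\delta/(z_+-v)$, both cases give
$1-\delta\omega(v)\leq\rho_\tau\leq1$.

Move this fraction to $v'$, at total cost at most $\delta S(u,v)$. Settle
the rest, at cost $\sum_\tau(1-\rho_\tau)u_\tau\leq\delta S(u,v)$.
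Finally, $\alpha\omega(v')\leq\omega(v)$ term by term, so the size does
not increase.
\end{proof}

\begin{lemma}[Integer packets]\label{lem:packet}
Let $v\in J$ have reduced coordinate $a/b$, and let $\lambda$ be a
generator of $\mathcal K$. There is $\theta>0$ such that the piece
$(\theta\lambda,v)$ has integer masses and size at most
$B\Lambda(A)b^{r-1}$. The constant $B$ depends only on $Y$ and $r$, and
$B=1$ is valid for binary outcomes.
\end{lemma}

\begin{proof}
The coordinates of $Z$ are rational, because $|Z|=2$ or $Y$ is arithmetic.
With the notation of \eqref{eq:ez}, take
$\theta=|J|(db)^{-1}\prod_ze_z$. The mass of type $\tau$ is the integer
$\lambda_\tau\prod_{z\neq y_\tau}e_z$. The size is
\[
 \|\lambda\|_1\Bigl(\prod_{z\neq z_-}e_z+\prod_{z\neq z_+}e_z\Bigr),
\]
and $e_z\leq(|\nu_z|+d)b$. If $|Z|=2$, take $d=1$. The bracket is then
$(b-a)+a=b$.
\end{proof}

\subsection{The Sweep}

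\begin{lemma}[Moments of smallest denominators]\label{lem:moments}
For $N\geq2$ and $r\geq2$, we have $\sum_{i=1}^{N-1}b_i^{r-1}=O_r(M_r(N))$.
\end{lemma}

\begin{proof}
Let $Q\geq1$ be an integer, and suppose cell $i$ has midpoint $\xi$ and
$b_i>Q$. Dirichlet's theorem gives $0\leq a\leq b\leq Q$ with $b\geq1$ and
$|\xi-a/b|<1/(bQ)$. This fraction is outside the cell, so
$|\xi-a/b|\geq1/(2N)$ and $b<2N/Q$.

Each such fraction serves at most $2N/(bQ)+1\leq4N/(bQ)$ midpoints, and
there are at most $2b$ choices of $a$. Summing over $b<2N/Q$ gives
\[
 |\{i:b_i>Q\}|\leq\min\{N,\,16N^2/Q^2\}.
\]
Multiply by $(Q+1)^{r-1}-Q^{r-1}$ and sum over $0\leq Q<N$, using the
bound $N$ at $Q=0$. The result is $O(N^{3/2})$ for $r=2$, $O(N^2\ln N)$
for $r=3$, and $O_r(N^{r-1})$ for $r\geq4$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For each signature, let $v_i$ have as its coordinate a fraction of
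denominator $b_i$ in cell $i$. Put $v_0=z_-$ and $v_N=z_+$. Consecutive
points are at most $2/N$ apart. Use Lemma~\ref{lem:shift} to move every
original piece to the first $v_i$ at or after it. The sizes of all
original pieces, over all signatures, sum to at most $\gamma T$. This step
therefore costs at most $4\gamma T/N$.

Now visit $v_1,\ldots,v_{N-1}$ in order. At $v_i$, add up the pieces of
the current signature to obtain one piece $(u,v_i)$. By Carath\'eodory's
theorem, $u$ is a nonnegative combination of at most $|A||Y|$ generators
of $\mathcal K$. From each term, extract as many whole packets of
Lemma~\ref{lem:packet} as possible and leave them at $v_i$. The remainder
is a piece of size at most $|A||Y|B\Lambda(A)b_i^{r-1}$. Move it to
$v_{i+1}$ by Lemma~\ref{lem:shift}. At $v_N$ everything left is settled.

If there are $s$ signatures, the total added cost is at most
\begin{equation}\label{eq:sweep}
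 \frac4N\Bigl(\gamma T+s|A||Y|B\Lambda(A)\sum_{i=1}^{N-1}b_i^{r-1}\Bigr).
\end{equation}
All mass is now settled or lies in a packet, so every destination is
balanced. Packets have integer masses, and hence so does the settled mass
of each type. For each type we thus have a transportation problem with
integer supplies and demands. It has an integer optimum, which costs no
more than the transport just constructed. Together these optima form a
deterministic repair.

Taking the infimum over the initial fractional repair shows that
\eqref{eq:sweep} bounds $C-L$. Choose $N$ with $M_r(N)=\Theta(T)$ and
apply Lemma~\ref{lem:moments}. The bound becomes $O(T/N)$, as required.
\end{proof}

\section{Sharp Order in the Number of Groups}\label{sec:groups}

We use the following theorem of \citet{av}. The largest absolute value of
an entry in the inverse of an invertible $m\times m$ matrix with entries
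in $\{0,1\}$ is $m^{(1/2+o(1))m}$ as $m\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
For binary outcomes, \eqref{eq:sweep} holds with $s=B=1$ and $\gamma=k+1$.
It gives $C-L=O(kT/N+|A|\Lambda(A)\sqrt N)$ with an absolute constant. If
$kT>|A|\Lambda(A)$, take $N=\lceil(kT/(|A|\Lambda(A)))^{2/3}\rceil$.
Otherwise the first assertion follows from $C\leq T$. Cramer's rule and
Hadamard's inequality give $\Lambda(A)\leq(k+1)k^{k/2}$. Since $|A|<2^k$,
the upper bound on $\Delta_{T,k}$ follows.

For the lower bound, choose an invertible $(k-1)\times(k-1)$ zero-one
matrix $R$ and a standard basis vector $e$ such that $x=R^{-1}e$ has an
entry of absolute value $\chi=k^{(1/2+o(1))k}$. Write $R_i$ for the
columns of $R$. The patterns $(R_i,0)$ with $x_i\neq0$, together with
$(e,1)$ and $(0,1)$, form a circuit of length at most $k+1$. Its relation
is
\[
 \sum_ix_i\,(R_i,0)-(e,1)+(0,1)=0.
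\]
Give outcome one to the positive side and outcome zero to the negative
side.

In a mixed class at the reduced fraction $a/b$, equation~\eqref{eq:rigid}
puts the counts of $(0,1)$ and $(e,1)$ in the ratio $a:(b-a)$. These
counts are therefore at least $a$ and $b-a$, respectively. The count of
some $(R_i,0)$ is $\chi$ times one of them. For $a/b\in[1/4,3/4]$, the
class thus has at least $\chi b/4$ members.

For large $k$, Proposition~\ref{prop:lower} applies with $r=2$,
$\beta=\chi/4$, and $N=\max\{20,\lceil(16T/(c_2\chi))^{2/3}\rceil\}$. It
yields
\[
 \Delta_{T,k}\geq c\min\{T,\chi^{2/3}T^{1/3}\}-3(k+1)
\]
with an absolute $c>0$. The last term is at most half of the first when
$k$ is large and $T\geq Kk$.
\end{proof}

\section{Real Outcomes}\label{sec:real}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Because $A$ is independent, a destination is balanced exactly when it is
balanced for each pattern separately. It suffices to treat one pattern.

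For the upper bound, divide $[0,1]$ into $N$ equal intervals. Merge the
destinations of a fractional repair within each interval at their weighted
mean. This preserves balance and adds at most $T/N$ to the cost. Keep
these destinations fixed and minimize the cost over assignments. This
linear program has at most $T+N$ equations, so an optimal vertex splits at
most $N$ samples.

Settle the split samples, at cost at most $N$. The absolute imbalances of
the remaining classes sum to at most $N$. Moving a class to its mean
outcome costs exactly its absolute imbalance. Hence
$C\leq L+T/N+2N$, and we take $N=\lceil\sqrt T\rceil$.

For the lower bound, let $T\geq4$, $M=\lceil\sqrt T\rceil$, and
$\eps=1/(100M)$. Use the centers $1/4+5j\eps$ for $1\leq j\leq M$. A
\emph{quadruple} at a center $c$ consists of the four samples with
forecast $c\pm\eps$ and outcome $c\pm1/4$. Place $\lfloor T/4\rfloor$
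quadruples, at most $M$ per center. Duplicate at most three samples to
reach length $T$. Each center then has at most $7M$ samples.

Within a quadruple, move mass $4\eps$ of the high outcome from $c-\eps$ to
$c+\eps$, and the same mass of the low outcome in the other direction.
This balances both forecasts at cost $16\eps^2$. Settling the duplicates
gives $L\leq4T\eps^2+3\leq4$.

Suppose a class of size $n$ at $v$ costs less than $\eps n/4$. Some member
moves by less than $\eps/4$, so its center $c$ satisfies
$3\eps/4<|v-c|<5\eps/4$. A member from another center $c'$ moves by at
least $|c'-c|-9\eps/4\geq|c'-c|/2$. The average center $\bar c$ of the
class therefore satisfies $|\bar c-c|<\eps/2$. It follows that
$0<|v-\bar c|<7\eps/4$.

Since $v$ is the mean outcome, $v-\bar c$ is an integer multiple of
$1/(4n)$. Hence $n>1/(7\eps)>14M$. More than half of the members then come
from other centers, and each of those moves by at least $5\eps/2$. This
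contradicts the assumed cost. Thus $C\geq\eps T/4\geq\sqrt T/800$.
\end{proof}

\section{Auditing the True Distance}\label{sec:audit}

The worst-group smooth calibration error is
\[
 E=\max_{1\leq j\leq k}\ \sup_f\ \sum_tg_{tj}\,f(p_t)(y_t-p_t),
\]
where $f$ ranges over $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$.
We use the error bound of \citet{hoffman}. For each matrix $R$ there is a
constant $H$ such that, whenever $\{x:Rx\leq h\}$ is nonempty, every point
$x_0$ is within $\ell_1$ distance $H\|(Rx_0-h)_+\|_1$ of that set.

\begin{lemma}[Comparison with worst-group error]\label{lem:smooth}
There is a constant $K_A$, depending only on $A$, such that every input
satisfies
\[
 E/2\leq L\leq K_A\sqrt{TE}.
\]
\end{lemma}

\begin{proof}
The function $v\mapsto f(v)(y-v)$ is $2$-Lipschitz. Its sum over any group
vanishes after a fractional repair. This proves $E\leq2L$.

For the other inequality, let $\psi_0,\ldots,\psi_N$ be the
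piecewise-linear hat functions on the grid $\{i/N\}$. Send the fraction
$\psi_i(p_t)$ of sample $t$ to $i/N$, at total cost at most $T/N$. Let
$\beta_i\in\mathbb R^k$ be the resulting imbalance at $i/N$. Every
function $\sum_i\pm\psi_i$ is bounded by one and is $2N$-Lipschitz, so
\[
 \sum_i\|\beta_i\|_1\leq k(2NE+T/N).
\]

At $v=i/N$, let $u_{g,\sigma}$ be the sum of mass times $|y_t-v|$ over
samples with pattern $g$ and $\sgn(y_t-v)=\sigma\in\{\pm1\}$. The system
\[
 0\leq u'\leq u,\qquad\sum_{g,\sigma}\sigma u'_{g,\sigma}\,g=0
\]
has the solution $u'=0$, and its matrix depends only on $A$. Hoffman's
bound gives a solution with $\|u-u'\|_1\leq H\|\beta_i\|_1$. Whenever
$u_{g,\sigma}>0$, keep the fraction $u'_{g,\sigma}/u_{g,\sigma}$ of the
corresponding mass and settle the rest. This balances $v$ at cost
$\|u-u'\|_1$.

Thus $L\leq T/N+Hk(2NE+T/N)$. Since $E\leq T$, the choice
$N=\lceil\sqrt{T/E}\rceil$ proves the claim. If $E=0$, let $N\to\infty$.
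\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
Since $0,1\in Y$, the set $Y$ is arithmetic exactly when it is finite and
rational. By Theorems~\ref{thm:main} and~\ref{thm:real}, the stated
condition is therefore equivalent to $\Delta_T=o(T)$.

Suppose the condition holds. For large $T$, the inequality $C\geq\eps T$
implies $L\geq\eps T/2$, and hence $E/T\geq\eps^2/(4K_A^2)$. On the other
hand, $C\leq\delta T$ implies $E/T\leq2\delta$. Take
$\delta=\eps^2/(16K_A^2)$. A draw gives the bounded, unbiased estimate
$g_{tj}f(p_t)(x-p_t)$ of each normalized sum defining $E$. The test
functions have a finite uniform net at every accuracy. Hoeffding's
inequality thus estimates $E/T$ well enough to separate the two cases,
with a number of draws independent of $T$.

Suppose the condition fails. Theorem~\ref{thm:main} gives a fixed $\eps>0$
and inputs with $C\geq\eps T$ and $L=O(1)$. These inputs have $E=O(1)$.
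Replace each $y_t$ by an independent
$y'_t\sim\operatorname{Bernoulli}(y_t)$. The new outcomes lie in
$\{0,1\}\subseteq Y$. A finite net and Hoeffding's inequality show that
the new error satisfies $E'/T\to0$ in probability.
Lemma~\ref{lem:smooth} and the binary case of Theorem~\ref{thm:main} then
give $C'/T\to0$ in probability.

Conditioned on $m$ draws having distinct indices, the observations have
the same law for the original input and for the random binary input. A
repeated index has probability at most $m^2/T$. For fixed $m$ and
$\delta$, no auditor can therefore distinguish the two cases for all large
$T$.
\end{proof}

\section{Discussion and Limitations}\label{sec:discussion}

Combining the results gives
\[
 E/2\leq C\leq K_A\sqrt{TE}+\Delta_T(A,Y).
\]
Whenever the gap is sublinear, checking the groups one at a time thus
certifies closeness to a single forecast vector that is exactly calibrated
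on all of them. The additive term has the best possible order, since our
lower-bound inputs have $E=O(1)$. For binary outcomes and a fixed family,
the inauditability found by \citet{derhake} disappears on large uniform
populations. It persists when the groups are linearly dependent in the
sense of Section~\ref{sec:model} and the conditional means are
unrestricted.

The constants in Theorem~\ref{thm:main} depend on $A$ and $Y$, and
Theorem~\ref{thm:groups} shows that they can grow superexponentially with
the number of groups. When $A$ is independent and $Y$ is an infinite
proper subset of $[0,1]$, our results only place the gap between orders
$T^{1/3}$ and $T^{1/2}$. For nonbinary outcomes, $L$ splits a sample but
keeps its outcome fixed. It should not be confused with the lower distance
of \citet{bghn}, which may separate the two Bernoulli labels of a point.

All statements concern unit weights and scalar outcomes. The reweighting
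in \eqref{eq:cone} removes the destination from the balance equations
because each residual is a single number. For general vector outcomes this
step fails, and we do not know a corresponding classification.

\end{document}
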